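\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Bif}{\mathcal F}
\newcommand{\Pol}{\mathcal H}
\newcommand{\SE}{{\mathcal S}{\mathcal E}}
\newcommand{\SVE}{({\tt SVE}_p)}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\bd}{\operatorname{bd}}
\newcommand{\ev}{\operatorname{ev}}
\newcommand{\B}{{\rm B}}
\newcommand{\D}{{\rm D}}
\newcommand{\zz}{\mathbf z}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[Generic error bounds for strong vector equilibria]
{Generic error bounds for strong vector equilibrium problems:
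the exponents $1$, $1/2$ and $1/3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper determines which error bounds hold for a typical strong vector
equilibrium problem. The problems considered are finite-dimensional, depend
on any number of parameters, and are defined by a smooth bifunction vanishing
on the diagonal. No convexity, monotonicity or slope condition is imposed.
A theorem of Sard type shows that, after almost every linear-quadratic
perturbation, all solutions persist at a Lipschitz rate under small changes
of the bifunction.

If the constraints are locally polyhedral in smooth coordinates, the distance
from the graph of the solution mapping is then locally bounded by a multiple
of the cube root of the usual merit function. For polyhedral, second-order
and semidefinite ordering cones, the best exponent that survives perturbation
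is always $1$, $1/2$ or $1/3$, whatever the dimensions. It is determined by
two derivatives at the solution. The cube root estimate extends to all compact
semialgebraic constraint sets for scalar problems, but not for vector ones.
\end{abstract}

\maketitle

\section{Introduction}

Strong vector equilibrium problems extend the format of Blum and Oettli
\cite{BluOet94} to bifunctions with values in an ordered space. They include
the search for ideal points in vector optimization, as well as variational
inequalities and nonconvex minimization. When they occur as constraints of a
mathematical program (MPEC), they depend on a parameter $p$ and read
$$
 \hbox{find $x\in K(p)$ such that } f(p,x,z)\in C,\quad\forall z\in K(p).
 \leqno\SVE
$$
Here $p$ ranges over an open set $P\subseteq\R^s$, where $s=0$ is allowed,
and $K:P\rightrightarrows\R^n$ has compact values. The cone $C\subset\R^m$ is
closed, convex, pointed and semialgebraic, and a vector $e\in\inte C$ is fixed.
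The bifunction belongs to the space $\Bif$ of $C^\infty$ mappings
$f:P\times\R^n\times\R^n\to\R^m$ with $f(p,x,x)=0$. This space carries the
topology of uniform convergence of all derivatives on compact sets.

Let $\Omega$ be the graph of $K$, and let $\SE(f)$ be the set of pairs
$u=(p,x)\in\Omega$ such that $x$ solves $\SVE$. This is the feasible region of
the MPEC. It is also the zero set in $\Omega$ of the merit function
$$
 \nu_f(u)=\max_{z\in K(p)}\dist(f(u,z),C).
$$
Uderzo \cite{Uder22a} speaks of enhanced solvability when existence of
solutions comes with an estimate of the distance from the solution set in
terms of $\nu_f$. He obtains linear estimates, in Banach spaces, from lower
bounds on the slope of $\nu_f$. Such estimates are used in
\cite{Uder22b,Uder23} to derive optimality conditions and tangential
approximations; see also \cite{Han26} for recent characterizations of linear
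error bounds. These results leave open how often the hypotheses are met, and
what estimate remains true when they are not.

Neither question is answered by the general theory. For subanalytic data there
are H\"older error bounds \cite{LuPaRaWu96}. For polynomial data the exponents
can be made explicit \cite{LiMoNgPh18}, but they tend to zero as the degree
or the dimensions grow. For smooth data there may be no H\"older bound, as
$f(p,x,z)=-\exp(-1/p^2)(z-x)^2$ on $K=[0,1]$ shows. Sard theorems for smooth
semi-infinite systems \cite{BaDaDaRi16} give regularity after a constant shift
of the inequalities. Such a shift destroys the identity $f(p,x,x)=0$, and this
identity makes the usual constraint qualification fail at every solution.

For scalar optimization, the generic behaviour of a single problem is well
understood \cite{SpiRoc79,DrIoLe16}. In parametric families, however,
nondegeneracy can be secured only for almost every $p$, and not for every $p$
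\cite{JiHeHoZh26}. The degenerate points have been analysed for $s=1$ by
listing the possible singularities \cite{JonShi12,KeYaYeZh22}. The obstacles
to doing so with more parameters are discussed in \cite{JonShi12}.

The aim of this paper is to answer both questions for all $s$, $n$ and $m$,
and at all solutions. For $\theta=(A,t)\in\Theta=\R^{m\times n}\times\R$, put
$$
 f_\theta=f+Q_\theta,\qquad Q_\theta(u,z)=A(z-x)+t(|z|^2-|x|^2)e .
$$
If $\SVE$ comes from an optimization problem, this adds a linear term and a
Tikhonov term to the objective. Suppose, for instance, that $K$ is a polytope,
or is given by smooth constraints with independent active gradients. It will
be shown that, for every $f\in\Bif$ and almost every $\theta$, near every point
of $\SE(f_\theta)$ one has
$$
 \dist(u,\SE(g))\le\kappa\,\nu_g(u)^{\alpha},
 \qquad\alpha\in\{1,\tfrac12,\tfrac13\},
$$
uniformly over all $g\in\Bif$ near $f_\theta$. The exponent $\alpha$ is given
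by an explicit second-order test, and it is the best possible one for the
customary ordering cones. In particular, a linear estimate can be stable only
at a vertex of the constraint set. The distance is taken in the pair $(p,x)$,
which is what exact penalization of an MPEC requires.

The proof has two parts, and neither uses a classification of singularities.
First, a linear error bound is established for another merit function, namely
the size of the least $\theta$ that turns $u$ into a solution. For semialgebraic
data, and without uniformity in $g$, this would follow from the Sard theorem of
Ioffe \cite{Ioff07}. For smooth data the difficulty is that active points $z$
may collide with $x$ while their multipliers blow up. It is overcome by Kergin
interpolation, a device used for colliding points of random fields in
\cite{GasSte24}. Second, the two merit functions are compared. Here different
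scalarizations have different minimizers, and these must be carried to a
single point.

Section \ref{Sect:2} collects the tools. Section \ref{Sect:3} opens with the
Sard theorem (Theorem \ref{thm:sard}). Its subsections contain the main result
(Theorem \ref{thm:main}), the proof of optimality, and some consequences and
examples. Section \ref{Sect:4} indicates what is left open.

As for notation, $|\cdot|$ is the Euclidean norm, $\B(0,r)$ a closed ball,
$\bd$ the boundary, and $\D$ the derivative, whose adjoint is marked by $*$.
The relation $a\ge_C b$ means $a-b\in C$. The letter $c$ denotes positive
constants, which may change from line to line. Smooth means $C^\infty$.
Manifolds are embedded and of class $C^\varrho$, where $\varrho$ is finite and
as large as needed.

\section{Preliminary tools}\label{Sect:2}

The set $Y=\{y\in\R^m:\ \ip ye=1,\ \ip ya\ge0\ \forall a\in C\}$ is compact and
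semialgebraic, and it spans $\R^m$. Put $\gamma(a)=\min_{y\in Y}\ip ya$. Then
$a\ge_C te$ if and only if $\gamma(a)\ge t$. The functions $\dist(\cdot,C)$
and $\max\{-\gamma,0\}$ are bounded by multiples of each other, and
$a\le_C c|a|e$ for all $a$. One step in the proof of optimality uses the
following property of the cone.
\begin{itemize}
\item[(S)] For every $a\in\bd C$ there are arbitrarily small $a'\in C$ such
that $a+a'\in\bd C$ and $\gamma$ is of class $C^2$ near $a+a'$.
\end{itemize}
Polyhedral, second-order and positive semidefinite cones satisfy (S). Indeed,
one can take for $a+a'$ a relative interior point of a facet, a nonzero
boundary point, and a matrix of corank one, respectively. Finite products of
such cones satisfy (S) as well.

\begin{definition}
A {\it chart} at $(\bar p,\bar x)\in\Omega$ consists of a closed semialgebraic
set $M\subseteq\R^n$ and a smooth $\R^n$-valued mapping $\psi$, defined near
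$(\bar p,0)$, such that $\psi(\bar p,0)=\bar x$, $\D_w\psi(\bar p,0)$ is
invertible, and
$$
 \psi(p,w)\in K(p)\iff w\in M.
$$
The chart is {\it polyhedral} if $M$ is a polyhedral convex cone.
\end{definition}

{\it Throughout the paper, $K$ is locally bounded, $\Omega$ is closed in
$P\times\R^n$, and there is a chart at every point of $\Omega$.}

\begin{example}
Every fixed compact semialgebraic set $K$ meets these requirements. A fixed
polytope has polyhedral charts. By the inverse function theorem, so does a
locally bounded $K$ defined by finitely many smooth equations and inequalities
in $(p,z)$, provided that the $z$-gradients of the active constraints are
everywhere linearly independent.
\end{example}

The first lemma removes the dependence of $K$ on $p$.

\begin{lemma}\label{lem:model}
Let $(M,\psi_0)$ be a chart at $\bar u=(\bar p,\bar x)$. There exist $r>0$,
open balls $P_0\ni\bar p$ and $0\in W\subset\B(0,r)$, a compact semialgebraic
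set $Z\subset\R^n$, and a smooth mapping $\psi:P_0\times\R^n\to\R^n$ with
bounded derivatives, such that for all $p\in P_0$:
\begin{itemize}
\item[(i)] $\psi(p,\cdot)=\psi_0(p,\cdot)$ on $\B(0,r)$, and
$Z\cap\B(0,r)=M\cap\B(0,r)$;
\item[(ii)] $K(p)=\psi(p,Z)$;
\item[(iii)] $|\psi(p,w)-\psi(p,w')|\ge c|w-w'|$ for $w\in Z$ and $w'\in W$.
\end{itemize}
\end{lemma}

\begin{proof}
Choose $r$ so that $\psi_0(p,\cdot)$ is bi-Lipschitz on $\B(0,2r)$, uniformly
for $p$ near $\bar p$. Cover the compact set
$K(\bar p)\setminus\psi_0(\bar p,\inte\B(0,r))$ by finitely many sets
$\psi_i(\bar p,\inte\B(0,r_i))$, where $(M_i,\psi_i)$ is a chart defined on
$\B(0,2r_i)$ and $\bar x\notin\psi_i(\bar p,\B(0,r_i))$. Since $\Omega$ is
closed and $K$ is locally bounded, the images of the same balls, together with
that of $\B(0,r)$, cover $K(p)$ for $p$ near $\bar p$.

Translate the balls $\B(0,2r_i)$ so that they are disjoint from each other and
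from $\B(0,2r)$. Let $Z$ be the union of $M\cap\B(0,r)$ and the translates of
$M_i\cap\B(0,r_i)$, and glue the charts by cutoff functions. This gives (i) and
(ii). Property (iii) holds on $\B(0,r)$ by the choice of $r$. On the other
pieces it holds by compactness, once $P_0$ and $W$ are small.
\end{proof}

\begin{remark}
The mapping $(p,w)\mapsto(p,\psi(p,w))$ is bi-Lipschitz from $U=P_0\times W$
onto a neighbourhood of $\bar u$. It therefore affects local error bounds only
through their constants. To work {\it in the local model} will mean to write
$g(p,x,z)$ for $g(p,\psi(p,x),\psi(p,z))$, for every $g\in\Bif$, including
$Q_\theta$. A point $u=(p,x)\in U$ is then a solution exactly when $x\in Z$ and
$g(u,Z)\subseteq C$. In particular, $\nu_g(u)$ is continuous on
$\Bif\times\Omega$. The symbol $\|\cdot\|_2$ will denote the $C^2$ norm on a
fixed ball containing $Z\cup\B(0,r)$.
\end{remark}

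The family $Q_\theta$ is finite-dimensional, but it dominates every other
perturbation.

\begin{lemma}\label{lem:dom}
In the local model there is $c$ with the following property. If $u=(p,x)\in U$
and $\varphi:\R^n\to\R^m$ is smooth with $\varphi(x)=0$, then some
$\theta\in\Theta$ satisfies
$$
 |\theta|\le c\|\varphi\|_2,\qquad
 Q_\theta(u,z)\ge_C\varphi(z),\quad\forall z\in Z.
$$
\end{lemma}

\begin{proof}
Put $\tilde x=\psi(p,x)$, $\tilde z=\psi(p,z)$ and
$A=\D\varphi(x)\D_w\psi(p,x)^{-1}$. Taylor's formula and Lemma
\ref{lem:model}(iii) give
$|\varphi(z)-A(\tilde z-\tilde x)|\le c\|\varphi\|_2|\tilde z-\tilde x|^2$.
Hence $\varphi(z)\le_C A(\tilde z-\tilde x)+t|\tilde z-\tilde x|^2e$ with
$t=c\|\varphi\|_2$. The right-hand side is $Q_\theta(u,z)$ for
$\theta=(A-2te\tilde x^\top,t)$.
\end{proof}

It follows that the second merit function
$$
 \mu_g(u)=\min\{|\theta|:\ u\in\SE(g_\theta)\},\qquad u\in\Omega,
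$$
is finite. It vanishes exactly on $\SE(g)$.

\begin{definition}\label{def:stable}
Let $\bar u\in\SE(f)$ and $\alpha\in(0,1]$.

(i) A {\it stable error bound of order $\alpha$} holds at $\bar u$ if there is
$\kappa>0$ such that $\dist(u,\SE(g))\le\kappa\nu_g(u)^\alpha$ for all
$(g,u)\in\Bif\times\Omega$ near $(f,\bar u)$.

(ii) The solution $\bar u$ is {\it regular} if there are $\kappa,\epsilon>0$
such that $\dist(u,\SE(g))\le\kappa\mu_g(u)$ for all
$(g,u)\in\Bif\times\Omega$ near $(f,\bar u)$ with $\mu_g(u)\le\epsilon$.
\end{definition}

As $\dist(u,\varnothing)=+\infty$, both properties include solvability of the
nearby problems. Stability of linear error bounds for convex semi-infinite
systems was studied in \cite{NgKrTh10}.

The {\it Kergin interpolant} of a smooth mapping $h$ at the nodes
$a_0,\dots,a_l\in\R^n$ is the polynomial mapping
\begin{equation}\label{eq:kergin}
 \zeta\mapsto\sum_{j=0}^l\int_{\Delta_j}
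 \D^jh(t_0a_0+\dots+t_ja_j)[\zeta-a_0,\dots,\zeta-a_{j-1}]\,dt_1\cdots dt_j,
\end{equation}
where $\Delta_j=\{t_i\ge0,\ t_0+\dots+t_j=1\}$. The nodes need not be distinct.
The interpolant agrees with $h$ at every node, and its derivative agrees with
$\D h$ at every repeated node \cite{Kerg80,Micc80}.

Two facts on semialgebraic sets will be used. In both, a stratification is a
finite partition into semialgebraic manifolds satisfying the frontier
condition, and it can be chosen compatible with finitely many given
semialgebraic sets.
\begin{itemize}
\item[$(s_1)$] The domain and the target of a semialgebraic mapping can be
stratified so that each stratum of the domain is mapped submersively onto a
stratum of the target \cite[4.8]{DriMil96}.
\item[$(s_2)$] Given a linear function $\epsilon$ on a Euclidean space, the
space has a stratification satisfying Thom's condition \cite{Loi97}: if points
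$b_k$ of a stratum $R$ tend to a point $b$ of a stratum $R_0$, then every limit
of the spaces $T_{b_k}R\cap\ker\epsilon$ contains $T_bR_0\cap\ker\epsilon$.
\end{itemize}

Fix stratifications of $Z$ and $Y$ and an integer $l$. Let $\Pol$ be the space
of polynomial mappings $\R^n\to\R^m$ of degree at most $l$ that vanish at $0$,
and put $E=\R^n\times\Pol$. For $a=(x,h)\in E$ set
$$
 \ev_{z,y}(a)=\ip y{h(z-x)}.
$$
Call $(z,y)\in Z\times Y$ {\it critical for} $(a,\epsilon)\in E\times\R$ if it
is a critical point, with value $\epsilon$, of the restriction of
$(z,y)\mapsto\ev_{z,y}(a)$ to a product of strata. For $x\in Z$, let
$\Lambda(a,\epsilon)\subseteq E^*$ be the linear span of the covectors
$\D\ev_{z,y}(a)$, with $(z,y)$ critical for $(a,\epsilon)$, and of the
covectors $(x^*,0)$, with $x^*$ normal at $x$ to the stratum of $Z$.

\begin{lemma}\label{lem:strat}
There is a finite partition of $E$ into manifolds with the following property.
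If $a_k\to a$, $\epsilon_k\to0$, $\eta_k\in\Lambda(a_k,\epsilon_k)$ and
$\eta_k\to\eta$, then $\eta$ is normal at $a$ to the manifold containing $a$.
\end{lemma}

\begin{proof}
The set of $(a,\epsilon,z,y)$ with $(z,y)$ critical for $(a,\epsilon)$ is
semialgebraic. Apply $(s_1)$ to its projection into $E\times\R$, compatibly
with the strata containing $x$, $z$ and $y$.

Let $(\dot a,0)$ be tangent at $(a,\epsilon)$ to a stratum of $E\times\R$, and
let $(z,y)$ be critical for $(a,\epsilon)$. This vector lifts to a tangent
vector $(\dot a,0,\dot z,\dot y)$ of the stratum through $(a,\epsilon,z,y)$.
Differentiate the identity $\ev_{z,y}(a)=\epsilon$ along the lift. The
contribution of $(\dot z,\dot y)$ vanishes by criticality, so
$\D\ev_{z,y}(a)\dot a=0$. The covectors $(x^*,0)$ vanish on $\dot a$ by
compatibility. Thus $\Lambda(a,\epsilon)$ annihilates $\dot a$.

This property is preserved by refinement. Refine the stratification of
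$E\times\R$ so that it satisfies $(s_2)$ and $E\times\{0\}$ is a union of
strata. The latter strata give the required partition. Indeed, along a
subsequence the points $(a_k,\epsilon_k)$ lie in one stratum and the spaces in
$(s_2)$ converge, and $\eta$ annihilates their limit.
\end{proof}

The next form of Sard's theorem needs no transversality assumption.

\begin{lemma}\label{lem:sard}
Let $O\subseteq\R^q$ be open, $\Psi:O\times\Theta\to E$ smooth, and
$R\subseteq E$ a manifold of class $C^\varrho$ with $\varrho>q$. Consider the
$\theta$ for which there are $b\in O$ with $\Psi(b,\theta)\in R$ and a normal
covector $\eta$ to $R$ at this point such that
$$
 \D\Psi(b,\theta)^*\eta=(0,\theta^*),\qquad\theta^*\ne0.
$$
These $\theta$ form a Lebesgue null set.
\end{lemma}

\begin{proof}
By a countable covering, one may assume that $R$ is the zero set of a
submersion with components $G_i$. At a point $(b,\theta)$ as above,
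$(0,\theta^*)$ is a combination of the differentials of the $G_i\circ\Psi$.
Let $I$ index a maximal independent subfamily of these differentials. Then
$(b,\theta)$ lies on the manifold $S_I$ where the functions $G_i\circ\Psi$,
$i\in I$, vanish and have independent differentials. Since $(0,\theta^*)$ is
normal to $S_I$, the point $\theta$ is a critical value of the projection
$S_I\to\Theta$. There are finitely many $I$, and
$\varrho>\max\{0,\dim S_I-\dim\Theta\}$, so the classical Sard theorem applies.
\end{proof}

The last lemma is of a classical kind. Assertion (i) is Glaeser's inequality
\cite{Glae63}, and (ii) is suggested by the decomposition into squares of
Fefferman and Phong \cite{FefPho78}.

\begin{lemma}\label{lem:sqrt}
Let $\phi\in C^4([-r,r])$. There is $c$, depending only on $r$ and on a bound
for the $C^4$ norm of $\phi$, such that:
\begin{itemize}
\item[(i)] if $\phi>0$ on $[0,r]$, then $(\sqrt\phi)'(0)\ge-c$;
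\item[(ii)] if $\phi>0$ on $[-r,r]$, then $(\sqrt\phi)''(0)\ge-c$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $b$ be large in terms of $r$ and of the bound.

(i) The polynomial $\phi(0)+\phi'(0)t+bt^2$ is nonnegative on $[0,r]$ by
Taylor's formula, and for $t\ge r$ because $b$ is large. Hence
$\phi'(0)\ge-2\sqrt{b\phi(0)}$.

(ii) For the same reasons, the cubic Taylor polynomial of $\phi$ plus $bt^4$ is
nonnegative on $\R$. It therefore equals $|a_0+a_1t+a_2t^2|^2$, with complex
$a_i$, $a_0>0$ and $|a_2|^2=b$. Its square root has the same second derivative
at $0$ as $\sqrt\phi$. This square root majorizes
${\rm Re}(a_0+a_1t+a_2t^2)$, with equality at $0$. Hence
$(\sqrt\phi)''(0)\ge2\,{\rm Re}\,a_2\ge-2\sqrt b$.
\end{proof}

\section{Enhanced solvability for almost every problem}\label{Sect:3}

The analysis rests on the following result, which needs neither polyhedral
charts nor property (S).

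\begin{theorem}[Generic regularity]\label{thm:sard}
For every $f\in\Bif$ there is a Lebesgue null set $\mathcal N\subset\Theta$
such that, for $\theta\notin\mathcal N$, every point of $\SE(f_\theta)$ is a
regular solution.
\end{theorem}

\begin{proof}
Countably many local models cover $\Omega$, so it suffices to work in one of
them. Write $v=(u,\theta)\in U\times\Theta$, and put
$N=1+\dim(U\times\Theta)$ and $l=2N$. For $\zz=(z_1,\dots,z_N)\in(\R^n)^N$, let
$H(v,\zz)$ be the Kergin interpolant of $\zeta\mapsto f_\theta(u,x+\zeta)$ at
the nodes
$$
 0,\ z_1-x,\ z_1-x,\ \dots,\ z_N-x,\ z_N-x.
$$
It belongs to $\Pol$. By \eqref{eq:kergin}, the mapping
$\Psi(v,\zz)=(x,H(v,\zz))\in E$ is smooth. Apply Lemma \ref{lem:sard}, with
$b=(u,\zz)$, to each manifold in Lemma \ref{lem:strat}, and let $\mathcal N$ be
the union of the resulting null sets.

Suppose that $\bar u\in U$ is a solution for $f_{\bar\theta}$ which is not
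regular, and put $\bar v=(\bar u,\bar\theta)$. It must be shown that
$\bar\theta\in\mathcal N$.

{\it Step 1: approximate multipliers.} There are $f_k\to f$ in $\Bif$ and
$u_k\to\bar u$ in $\Omega$ such that
$\mu_k=\mu_{f_{k,\bar\theta}}(u_k)\le k^{-2}$, while no point of
$\SE(f_{k,\bar\theta})$ lies within distance $k\mu_k$ of $u_k$. Define
$$
 \sigma_k(v)=\max_{z\in Z,\ y\in Y}-\ip y{f_{k,\theta}(u,z)},\qquad
 J_k(v)=|\theta-\bar\theta|+\frac{|u-u_k|}k .
$$
Let $X$ be the intersection of $\{v:\ x\in Z\}$ with a small closed ball around
$\bar v$. On $X$ one has $\sigma_k\ge0$, and $\sigma_k(v)=0$ means
$u\in\SE(f_{k,\theta})$.

For large $k$, let $\hat v_k=(\hat u_k,\hat\theta_k)$ minimize $J_k$ over
$X\cap\{\sigma_k=0\}$. Then $J_k(\hat v_k)\le\mu_k$. It follows that
$\hat v_k\to\bar v$ and $|\hat u_k-u_k|\le k\mu_k$, and the latter inequality
forces $\hat\theta_k\ne\bar\theta$.

As $j\to\infty$, the minimizers over $X$ of
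$J_k(v)+|v-\hat v_k|^2+j\sigma_k(v)$ tend to $\hat v_k$. Choose one of them,
$v_k=(p_k,x_k,\theta_k)$, with $|v_k-\hat v_k|\le1/k$ and
$\theta_k\ne\bar\theta$. It is also a local minimizer when $x$ is confined to
the stratum of $Z$ through $x_k$. The Clarke subdifferential of $\sigma_k$ is
the convex hull of the active gradients \cite[Section 2.8]{Clar83}. Hence the
first-order condition and Carath\'eodory's theorem give $\lambda_{ki}\ge0$,
pairs $(z_{ki},y_{ki})$ attaining $\sigma_k(v_k)$, and a normal $x_k^*$ to that
stratum, such that
$$
 \xi_k=\sum_{i=1}^N\lambda_{ki}
 \D_v\ip{y_{ki}}{f_{k,\theta}(u,z_{ki})}\big|_{v=v_k}+(0,x_k^*,0)
$$
belongs to $\partial J_k(v_k)+2(v_k-\hat v_k)$. Along a subsequence,
$\zz_k=(z_{ki})_i$ tends to some $\bar\zz$, and $\xi_k$ tends to
$(0,\theta^*)$ with $|\theta^*|=1$. Moreover $\epsilon_k=-\sigma_k(v_k)\to0$.

{\it Step 2: transfer to $E$.} Define $H_k$ and $\Psi_k$ from $f_k$ as $H$ and
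$\Psi$ were defined from $f$. By \eqref{eq:kergin}, $\Psi_k\to\Psi$ in $C^1$ on
compact sets. Put $a_k=\Psi_k(v_k,\zz_k)$ and
$$
 \eta_k=\sum_{i=1}^N\lambda_{ki}\D\ev_{z_{ki},y_{ki}}(a_k)+(x_k^*,0).
$$
The interpolation identities
\begin{equation}\label{eq:interp}
\begin{aligned}
 H_k(v,\zz)(z_i-x)&=f_{k,\theta}(u,z_i),\\
 \D_\zeta H_k(v,\zz)(z_i-x)&=\D_zf_{k,\theta}(u,z_i)
\end{aligned}
\end{equation}
hold for all $(v,\zz)$. Since the pairs $(z_{ki},y_{ki})$ attain
$\sigma_k(v_k)$, these identities show that they are critical for
$(a_k,\epsilon_k)$. Hence $\eta_k\in\Lambda(a_k,\epsilon_k)$.

Now consider $\ev_{z_{ki},y_{ki}}\circ\Psi_k$ at $(v_k,\zz_k)$, the subscripts
being frozen. By the first identity in \eqref{eq:interp}, its $v$-derivative
is that of $\ip{y_{ki}}{f_{k,\theta}(u,z_{ki})}$. Its $\zz$-derivative is zero,
as one sees by differentiating the first identity in $\zz$ and using the
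second. Therefore
\begin{equation}\label{eq:pull}
 \D\Psi_k(v_k,\zz_k)^*\eta_k=(\xi_k,0).
\end{equation}

{\it Step 3: passage to the limit.} The numbers $\lambda_{ki}$ may be
unbounded, but the covectors $\eta_k$ are bounded. Indeed, the
$\Pol^*$-component of $\eta_k$ is
$$
 L_k(h)=\sum_i\lambda_{ki}\ip{y_{ki}}{h(z_{ki}-x_k)}.
$$
Given $h\in\Pol$ of norm one, Lemma \ref{lem:dom} provides $\theta'$ with
$|\theta'|\le c$ and $h(z-x_k)\le_C Q_{\theta'}(p_k,x_k,z)$ on $Z$. As
$\lambda_{ki}\ge0$ and $y_{ki}\in Y$,
$$
 L_k(h)\le\sum_i\lambda_{ki}\ip{y_{ki}}{Q_{\theta'}(p_k,x_k,z_{ki})}
 =\ip{\xi_k}{(0,0,\theta')}\le c .
$$
So $L_k$ is bounded. By \eqref{eq:pull}, the other component of $\eta_k$ is the
$x$-component of $\xi_k$ minus $L_k\circ\D_xH_k(v_k,\zz_k)$, and it is bounded
too.

Let $\eta$ be a cluster point of $\eta_k$. By Lemma \ref{lem:strat}, it is
normal to the manifold through $\Psi(\bar v,\bar\zz)$. By \eqref{eq:pull}, the
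covector $\D\Psi(\bar v,\bar\zz)^*\eta$ has zero $(u,\zz)$-component, and its
$\theta$-component is $\theta^*\ne0$. Thus $\bar\theta\in\mathcal N$.
\end{proof}

\begin{remark}[Lipschitz stability]
Let $\bar u\in\SE(f)$ be regular. By Lemma \ref{lem:dom},
$$
 \dist(u,\SE(g))\le c\|g(u,\cdot)-g'(u,\cdot)\|_2
$$
for all $g,g'$ near $f$ and all $u\in\SE(g')$ near $\bar u$. So the graph of
the solution mapping depends on the data in a Lipschitz way. This is true even
where the solution mapping itself jumps or has empty values.
\end{remark}

\subsection{The three exponents}

Let $\bar u=(\bar p,\bar x)\in\SE(f)$. From now on the local model is centred at
$\bar u$, so that $\bar x=0$, and $\bar h=f(\bar u,\cdot)$.

If the chart is polyhedral, write $M=\{z:\ \ell_j(z)\ge0\ \forall j\}$ with
finitely many linear forms $\ell_j$. Let $L=M\cap(-M)$ be the smallest face of
$M$. For a face $F$, let $I(F)$ be the set of $j$ with $\ell_j=0$ on $F$. Let
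$V_F$ be the span of $F$ and $\pi_F$ the orthogonal projection onto $V_F$, and
put
$$
 \ell_F=\sum_{j\in I(F)}\ell_j,\qquad
 T_F=M+V_F=\{z:\ \ell_j(z)\ge0\ \forall j\in I(F)\}.
$$
Since $V_F$ is the common kernel of the $\ell_j$ with $j\in I(F)$,
\begin{equation}\label{eq:ellF}
 |\zeta-\pi_F\zeta|\le c\,\ell_F(\zeta),\quad\forall\zeta\in T_F.
\end{equation}

\begin{definition}
A face $F$ of $M$ is {\it flat} if
$$
 \D\bar h(0)d=0\quad\hbox{and}\quad\D^2\bar h(0)[d,d]\in C,
 \quad\forall d\in V_F.
$$
A flat face is {\it degenerate} if $\D^2\bar h(0)[d,d]\in\bd C$ for some
nonzero $d\in V_F$, called a {\it degenerate direction}. Put
$$
 \alpha(\bar u)=
 \begin{cases}
 1 & \hbox{if $\D\bar h(0)d\in\inte C$ for all $d\in M\setminus\{0\}$},\\
 1/3 & \hbox{if $M$ has a degenerate face other than $L$},\\
 1/2 & \hbox{otherwise}.
 \end{cases}
$$
\end{definition}

The first two cases exclude each other, and the first one forces $L=\{0\}$. If
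$\bar x$ is interior to $K(\bar p)$, then $\alpha(\bar u)=1/2$, however
singular $\bar h$ may be.

\begin{theorem}[The three exponents]\label{thm:main}
Let $\bar u\in\SE(f)$ be regular. (By Theorem \ref{thm:sard}, this holds at all
solutions once $f$ is replaced by $f_\theta$, for almost every $\theta$.)
\begin{itemize}
\item[(i)] If the chart at $\bar u$ is polyhedral, or if $m=1$, then a stable
error bound of order $1/3$ holds at $\bar u$.
\item[(ii)] If the chart is polyhedral, then a stable error bound of order
$\alpha(\bar u)$ holds at $\bar u$.
\item[(iii)] If the chart is polyhedral and $C$ satisfies {\rm(S)}, then no
stable error bound of order $\alpha\in(\alpha(\bar u),1]$ holds at $\bar u$.
\end{itemize}
\end{theorem}

For $(g,u)\in\Bif\times\Omega$ near $(f,\bar u)$, with $u=(p,x)$, put
$$
 h=g(u,\cdot),\qquad\delta=\max_{z\in Z}-\gamma(h(z)).
$$
Then $h(x)=0$ and $h\ge_C-\delta e$ on $Z$. The number $\delta$ is comparable to
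$\nu_g(u)$, and it tends to $0$ as $(g,u)\to(f,\bar u)$. The derivatives of $h$
up to order four are uniformly bounded near $Z$. Constants below do not depend
on $(g,u)$ or on $y\in Y$. One may assume $\delta>0$.

\begin{lemma}\label{lem:repair}
Let $\bar u$ be regular and $r_0\in(0,r]$. Let $(g,u)$ be near $(f,\bar u)$ and
let $\rho$ be small. Suppose that $x'\in M$ and a smooth $\varphi$ with
$\varphi(x')=0$ satisfy $\delta+|x-x'|+\|\varphi\|_2\le\rho$ and
$$
 h(z)-h(x')+\varphi(z)\in C,\quad\forall z\in M\cap\B(0,r_0).
$$
Then $\dist(u,\SE(g))\le c\rho$.
\end{lemma}

\begin{proof}
For $z\in Z\setminus\B(0,r_0)$ one has $|z-x'|\ge r_0/2$ and
$h(z)-h(x')+\varphi(z)\ge_C-c\rho e$. So the inclusion holds on all of $Z$ once
$c\rho|z-x'|^2e$ is added to $\varphi$. The mapping $h-h(x')-g(p,x',\cdot)$
vanishes at $x'$ and has $C^2$ norm at most $c\rho$. Lemma \ref{lem:dom} now
gives $\mu_g(p,x')\le c\rho$, and regularity applies at $(p,x')$.
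\end{proof}

In particular, by the lemma, $\dist(u,\SE(g))\le c\rho$ holds if
$\delta\le\rho$ and there are a face $F$ and a point $x'\in F$ such that
\begin{gather}
 |x-x'|+|\D h(x')\pi_F|\le c\rho,\label{eq:goal1}\\
 h(z)-h(x')-\D h(x')\pi_F(z-x')\ge_C-c\rho\big(\ell_F(z)+|z-x'|^2\big)e
 \label{eq:goal2}
\end{gather}
for all $z\in M\cap\B(0,r_0)$.

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
Put $\rho=\delta^{1/3}$. As in the usual proximal argument, for each $y\in Y$
let $x_y$ minimize $\ip y{h(z)}+\rho|z-x|^2$ over $Z$. The minimum is at most
$0$. Hence $\rho|x_y-x|^2\le\delta$, that is, $|x_y-x|\le\rho$.

If $m=1$, then $Y$ is a single point. Lemma \ref{lem:repair} applies with
$x'=x_y$ and $\varphi(z)=\rho(|z-x|^2-|x'-x|^2)e$, and with $c\rho$ in place of
$\rho$.

Now let $m$ be arbitrary and $M$ polyhedral. The main point is to find one
$x'\in M$ with
\begin{equation}\label{eq:lower}
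 |x-x'|\le c\rho,\qquad x_y-x'\in M,\quad\forall y\in Y.
\end{equation}
Let $a_1,\dots,a_q$ generate $M$. Fix $b>0$ such that
$b\,\ell_j(a_i)\ge|\ell_j|$ whenever $\ell_j(a_i)>0$. Write $x=\sum_it_ia_i$
with $t_i\ge0$, and put
$$
 x'=\sum_i\max\{t_i-b\rho,0\}\,a_i .
$$
Clearly $|x-x'|\le c\rho$. If $\ell_j(x')>0$, then $t_i>b\rho$ and
$\ell_j(a_i)>0$ for some $i$, so that
$\ell_j(x')\le\ell_j(x)-\rho|\ell_j|\le\ell_j(x_y)$. If $\ell_j(x')=0$, the
inequality $\ell_j(x')\le\ell_j(x_y)$ is obvious. This proves \eqref{eq:lower}.

By \eqref{eq:lower}, translation by $x_y-x'$ maps $M\cap\B(0,r/2)$ into $Z$.
Therefore $x'$ minimizes over $M\cap\B(0,r/2)$ the function
$$
 z\mapsto\ip y{h(z+x_y-x')}+\rho|z+x_y-x'-x|^2 .
$$
This function differs from $\ip yh$ by at most $c\rho$ in $C^2$ norm. So there
is a vector $b_y$ with $|b_y|\le c\rho$ such that, on $M\cap\B(0,r/2)$,
\begin{equation}\label{eq:scalar}
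 \ip y{h(z)-h(x')}+\ip{b_y}{z-x'}+c\rho|z-x'|^2\ge0 .
\end{equation}
Let $F$ be the smallest face containing $x'$. Then $x'+d\in M$ for small
$d\in V_F$, and \eqref{eq:scalar} gives $\ip{b_y}d=-\ip y{\D h(x')d}$ on $V_F$.
Since $Y$ spans $\R^m$, this yields \eqref{eq:goal1}. By \eqref{eq:ellF}, the
component of $z-x'$ orthogonal to $V_F$ contributes at most $c\rho\,\ell_F(z)$
to $\ip{b_y}{z-x'}$. So \eqref{eq:scalar}, for all $y\in Y$, yields
\eqref{eq:goal2}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
The case $\alpha(\bar u)=1/3$ is (i).

Let $\alpha(\bar u)=1$. By continuity there are $c_0,r_0>0$ with
$\D h(z)d\ge_Cc_0|d|e$ for $d\in M$ and $|z|\le r_0$. Hence
$h(z)-h(0)\ge_Cc_0|z|e$ on $M\cap\B(0,r_0)$. Taking $z=x$ gives
$c_0|x|\le\delta$. Lemma \ref{lem:repair} applies with $x'=0$, $\varphi=0$ and
$\rho=c\delta$.

Let $\alpha(\bar u)=1/2$ and put $\rho=\sqrt\delta$. If the assertion fails,
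there is a sequence $(g,u)\to(f,\bar u)$, whose index is omitted, along which
$\dist(u,\SE(g))/\rho\to\infty$. It suffices to prove \eqref{eq:goal1} and
\eqref{eq:goal2} along a subsequence.

Pass to a subsequence along which each ratio $\ell_j(x)/\rho$ is either bounded
or tends to $+\infty$. Let $I$ be the set of indices of the first kind, and
$F=\{z\in M:\ \ell_j(z)=0\ \forall j\in I\}$. Hoffman's error bound for linear
systems \cite{Hoff52} gives $x'\in F$ with $|x-x'|\le c\rho$. Eventually
$\ell_j(x')>0$ for $j\notin I$, so $I=I(F)$. There are also numbers $\tau\to0$
with $\tau/\rho\to\infty$ such that $x+\zeta\in Z$ whenever $\zeta\in T_F$ and
$|\zeta|\le\tau$.

Expanding $h(x+\rho\zeta)\ge_C-\rho^2e$ for unit vectors $\zeta\in T_F$, and
using $|x-x'|\le c\rho$, one finds
\begin{equation}\label{eq:first}
 \D h(x')\zeta\ge_C-c\rho|\zeta|e,\quad\forall\zeta\in T_F.
\end{equation}
This gives \eqref{eq:goal1}. For unit vectors $d\in V_F$, adding the two
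inequalities $h(x\pm\tau d)\ge_C-\rho^2e$ gives
$\D^2h(x)[d,d]\ge_C-(2\rho^2/\tau^2+c\tau)e$. In the limit, $F$ is flat.

Since $x-x'\in T_F$ and $h(x)=0$, \eqref{eq:first} also gives
$h(x')\le_Cc\rho^2e$. So there is $c_1>0$ such that
\begin{equation}\label{eq:gap}
 \phi_y(z):=\ip y{h(z)-h(x')}\ge-c_1\rho^2,
 \quad\forall z\in Z,\ \forall y\in Y.
\end{equation}
For $z\in M\cap\B(0,r_0)$ write $z-x'=d+w$ with $d=\pi_F(z-x')$, so that
$w\in T_F$. By \eqref{eq:ellF}, it remains to prove, for some fixed $r_0$, that
\begin{equation}\label{eq:half}
 \phi_y(z)-\D\phi_y(x')d\ge-c\rho(|w|+|d|^2).
\end{equation}

{\it Case $F\ne L$.} The face $F$ is flat but not degenerate. Hence, for small
$r_0$, the Hessians of $\phi_y$ at points of $\B(0,r_0)$ are uniformly positive
definite on $V_F$. By Taylor's formula and \eqref{eq:first}, there are
$c_2,c_3>0$ such that the left-hand side of \eqref{eq:half} is at least
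$$
 -c\rho|w|+c_2|d|^2-c_3|w|^2 .
$$
This proves \eqref{eq:half} if $|w|\le\rho$ or $c_3|w|^2\le c_2|d|^2$.
Otherwise $\rho+|d|\le c|w|$. Then \eqref{eq:gap} and \eqref{eq:goal1} bound
the left-hand side below by $-c_1\rho^2-c\rho|d|\ge-c\rho|w|$.

{\it Case $F=L$.} Take $r_0=r/2$. Here $x',d\in L$ and $w\in M$. The function
$\chi=(\phi_y+2c_1\rho^2)^{1/2}$ is positive on $Z$. Apply Lemma
\ref{lem:sqrt}(ii) at the points of the segment from $x'$ to $x'+d$, and Lemma
\ref{lem:sqrt}(i) at those of the segment from $x'+d$ to $z$. The result is
$$
 \chi(z)-\chi(x')\ge\D\chi(x')d-c|d|^2-c|w|.
$$
Multiply by $2\chi(x')=2\sqrt{2c_1}\,\rho$. Since
$2\chi(x')\D\chi(x')=\D\phi_y(x')$ and
$$
 \phi_y(z)=\chi(z)^2-\chi(x')^2\ge2\chi(x')(\chi(z)-\chi(x')),
$$
one obtains \eqref{eq:half}.
\end{proof}

\subsection{Optimality of the exponents}

This part does not use regularity. Fix a smooth cutoff function with values in
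$[0,1]$, supported in $\inte\B(0,r)$ and equal to $1$ near $0$. Given a smooth
$\varphi:\R^n\to\R^m$, multiply it by the cutoff, transport it by
$\psi(\bar p,\cdot)$ and extend it by zero. Call the result $\Phi$, and define,
in the original coordinates,
$$
 f^\varphi(p,x,z)=f(p,x,z)+\Phi(z)-\Phi(x).
$$
Then $f^\varphi\to f$ in $\Bif$ as $\varphi\to0$ in $C^\infty$. In the local
model, for $p=\bar p$ and $x,z$ near $0$, this operation adds
$\varphi(z)-\varphi(x)$ to $f$.

\begin{proof}[Proof of Theorem \ref{thm:main}(iii)]
Suppose that a stable error bound of order $\alpha$ holds at $\bar u$. It then
holds at $\bar u$ for every bifunction near $f$ of which $\bar u$ is a
solution. So $f$ may be replaced, finitely many times, by such a bifunction.

{\it Step 1: if $\alpha(\bar u)<1$, then $\alpha\le1/2$.} Since $\bar u$ is a
solution, $\D\bar h(0)M\subseteq C$. So there are a unit vector $d\in M$ and
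$y_0\in Y$ with $\ip{y_0}{\D\bar h(0)d}=0$. Fix a small $\epsilon>0$, and let
$g_\tau=f^\varphi$ with $\varphi(z)=(\epsilon|z|^2-\tau\ip dz)e$. Then
$\nu_{g_\tau}(\bar u)\le c\tau^2$.

The function $(p,x)\mapsto\ip{y_0}{\D_zg_\tau(p,x,x)d}$ is Lipschitz near
$\bar u$, uniformly in $\tau$. It equals $-\tau$ at $\bar u$. It is nonnegative
at every nearby solution, because $M+\R_+d\subseteq M$. Hence
$\dist(\bar u,\SE(g_\tau))\ge c\tau$, and letting $\tau\downarrow0$ gives
$\alpha\le1/2$.

{\it Step 2: preparations.} From now on $F\ne L$ is a degenerate face, with a
unit degenerate direction $d$. Put $z_d=\ip dz$. It must be shown that
$\alpha\le1/3$.

Add $\epsilon|z-x|^4e$ to $f$, in the original coordinates. This changes neither
$\D\bar h(0)$ nor $\D^2\bar h(0)$, and it ensures that
\begin{equation}\label{eq:strict}
 f(\bar u,z)\in\inte C,\quad\forall z\in K(\bar p)\setminus\{\bar x\}.
\end{equation}
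Property \eqref{eq:strict} is inherited by $f^\varphi$ if $\varphi(0)=0$ and
$\varphi(M)\subseteq C$. It also localizes the problem. Given a neighbourhood
of $\bar x$, one has $g(\bar p,x,z)\in C$ for all $z\in K(\bar p)$ outside it,
provided that $(g,x)$ is close enough to $(f,\bar x)$.

Since $F$ is flat, $\D\bar h(0)$ maps $T_F=M+V_F$ into $C$. Hence, by
\eqref{eq:ellF}, every smooth $h$ with
$\D h(0)=\D\bar h(0)+\epsilon\ell_F(\cdot)e$, where $\epsilon>0$, satisfies
\begin{equation}\label{eq:trans}
 h(\zeta)\ge_Ch(\pi_F\zeta)+c|\zeta-\pi_F\zeta|e
 \quad\hbox{for all small }\zeta\in T_F.
\end{equation}

{\it Step 3: one may assume $d\notin L$.} Suppose that $d\in L$. Let the unit
vector $v$ span an extreme ray of $F\cap L^\perp$. Replace $F$ by its face
$L+\R_+v$, which is still degenerate. Let $\ell$ be a positive multiple of some
$\ell_j$ with $\ell(v)=1$. Then $F=\{z\in V_F:\ \ell(z)\ge0\}$.

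Take a small $a'$ as in (S) for $a=\frac12\D^2\bar h(0)[d,d]$. Replace $f$ by
$f^\varphi$, where
$$
 \varphi(z)=z_d^2\,a'+\epsilon\big(\ell_F(z)+\dist(z,\R d)^2+z_d^4\big)e,
$$
and write $h=f(\bar u,\cdot)$ for the new bifunction. For $b\in V_F\cap d^\perp$
one has
$$
 h(t(d+b))=t^2G(t,b),
$$
where $G$ is smooth and $G(0,0)=a+a'$. By (S), $\gamma\circ G$ is of class $C^2$
near the origin and vanishes there.

The point $t(d+b)$ lies in $F$ exactly when the quadratic form
$q(t,b)=t\,\ell(b)$ is nonnegative. Therefore
$\gamma(G(t,b))\ge\epsilon(t^2+|b|^2)$ on $\{q\ge0\}$ near the origin; for $t=0$
this follows by continuity. The cone $\{q\ge0\}$ is symmetric and has interior
points. So $\gamma\circ G$ has zero gradient at the origin, and its quadratic
part is at least $\epsilon(t^2+|b|^2)$ on this cone.

The S-lemma \cite{PolTer07} states that, if a quadratic form $q$ is positive
somewhere, every quadratic form nonnegative on $\{q\ge0\}$ majorizes
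$\lambda q$ for some $\lambda\ge0$. Thus the quadratic part of $\gamma\circ G$
is at least $\lambda q+\epsilon(t^2+|b|^2)$ everywhere, and
$\gamma\circ G\ge\lambda q$ near the origin. Put
$$
 h_+(z)=h(z)-\lambda z_d^2\,\ell(z)e .
$$
The last inequality says that $h_+(z)\in C$ for small $z\in V_F$ in a conical
neighbourhood of $\R d$. For the other small $z\in V_F$, the same follows from
$h_+(z)\ge_C(\epsilon\dist(z,\R d)^2-c|z|^3)e$. By \eqref{eq:trans},
$h_+(z)\in C$ for all small $z\in T_F$.

For small $\eta>0$ define
$$
 h_\eta(z)=h_+(z-\eta z_dv)+\lambda z_d^2\,\ell(z)e .
$$
The shear $z\mapsto z-\eta z_dv$ preserves $T_F$ and $V_F$, and $\ell\ge0$ on
$M$. So $h_\eta$ maps a neighbourhood of $0$ in $M$, independent of $\eta$, into
$C$. Moreover $h_\eta\to h$ in $C^\infty$ as $\eta\to0$. By \eqref{eq:strict},
$\bar u$ is a solution for $f^{h_\eta-h}$ when $\eta$ is small. For this
bifunction $F$ is flat. The vector $d+\eta v\notin L$ is a degenerate
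direction, since the shear maps it to $d$. Replace $f$ by this bifunction,
normalize the new direction, and repeat Step 2.

{\it Step 4: a cubic lower estimate.} Now $d\notin L$, so $\ell(d)\ne0$ for some
$\ell$ among the $\ell_j$. Replace $f$ by $f^\varphi$, where
$$
 \varphi(z)=\epsilon\big(\ell_F(z)+\dist(z,\R d)^2+\ell(z)^3\big)e,
$$
and again write $h=f(\bar u,\cdot)$. The face $F$ is still flat, and
$\ip{y_0}{\D^2h(0)[d,d]}=0$ for some $y_0\in Y$. By \eqref{eq:trans}, for small
$\zeta\in T_F$ and with $\zeta'=\pi_F\zeta$,
\begin{equation}\label{eq:taylor}
\begin{aligned}
 h(\zeta)\ge_C{}& c|\zeta-\zeta'|e+\tfrac12\D^2h(0)[\zeta',\zeta']\\
 &+\tfrac16\D^3h(0)[\zeta',\zeta',\zeta']-c'|\zeta|^4e .
\end{aligned}
\end{equation}
The first two terms belong to $C$, so $h(\zeta)\ge_C-c|\zeta|^3e$. Moreover,
there is $\beta>0$ such that
\begin{equation}\label{eq:cubic}
 h(\zeta)\ge_C\beta|\zeta|^3e\quad\hbox{if}\quad
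 \zeta\in T_F,\ |\zeta|\le\beta,\ \dist(\zeta,M)\le\beta|\zeta|.
\end{equation}
Otherwise there are nonzero $\zeta_k\to0$ in $T_F$ and $y_k\to y$ in $Y$ with
$\zeta_k/|\zeta_k|\to b\in M$ and
$\limsup\ip{y_k}{h(\zeta_k)}/|\zeta_k|^3\le0$. Then \eqref{eq:taylor} gives
$$
 b\in V_F,\qquad\ip y{\D^2h(0)[b,b]}=0,\qquad\ip y{\D^3h(0)[b,b,b]}\le0 .
$$
Hence $\ip y{h(tb)}\le ct^4$ for small $t>0$. On the other hand,
$$
 \ip y{h(tb)}\ge\epsilon\big(t^2\dist(b,\R d)^2+t^3\ell(b)^3\big).
$$
Both coefficients on the right are nonnegative, and one of them is positive
because $\ell(d)\ne0$. This contradiction proves \eqref{eq:cubic}.

{\it Step 5: conclusion.} Take a unit vector $v$ in the relative interior of
$F$, and put $u_\tau=(\bar p,\tau v)$. Let $g_\tau=f^{\varphi_\tau}$, where
$$
 \varphi_\tau(z)=h(z-\tau v)-\tau|z-\tau v|^2e-f(u_\tau,z).
$$
Then $g_\tau\to f$ as $\tau\downarrow0$. For $z\in M$ in a fixed neighbourhood of
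$0$, and with $\zeta=z-\tau v$,
$$
 g_\tau(u_\tau,z)=h(\zeta)-\tau|\zeta|^2e,\qquad
 \zeta\in T_F,\qquad\dist(\zeta,M)\le\tau .
$$
If $|\zeta|\ge\tau/\beta$, this vector lies in $C$ by \eqref{eq:cubic}.
Otherwise it is $\ge_C-c\tau^3e$. The remaining $z$ are covered by
\eqref{eq:strict}. Thus $\nu_{g_\tau}(u_\tau)\le c\tau^3$.

Let $(p,x)$ be a solution for $g_\tau$ whose distance from $u_\tau$ is at most a
small multiple of $\tau$. Then $\ell_j(x)>0$ for $j\notin I(F)$, so $x+td\in M$
for small $t$ of either sign. Hence
$$
 \ip{y_0}{\D^2_zg_\tau(p,x,x)[d,d]}\ge0 .
$$
The left-hand side is Lipschitz in $(p,x)$, uniformly in $\tau$, and it equals
$-2\tau$ at $u_\tau$. It follows that $\dist(u_\tau,\SE(g_\tau))\ge c\tau$, and
so $\alpha\le1/3$.
\end{proof}

\subsection{Consequences and examples}

\begin{corollary}[Generic enhanced existence]
Suppose that $m=1$ or that every point of $\Omega$ has a polyhedral chart. Let
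$\Gamma\subseteq\Omega$ be compact. Consider the set of $f\in\Bif$ for which
there are $\kappa,\epsilon>0$ with the following property: for all $g$ near $f$
and all $u\in\Gamma$ with $\nu_g(u)\le\epsilon$, the set $\SE(g)$ is nonempty
and
$$
 \dist(u,\SE(g))\le\kappa\,\nu_g(u)^{1/3}.
$$
This set is open and dense in $\Bif$. It contains $f_\theta$ for every
$f\in\Bif$ and almost every $\theta$.
\end{corollary}

\begin{proof}
Openness is clear, and density follows from the last assertion. Let
$\theta\notin\mathcal N$. Cover $\SE(f_\theta)\cap\Gamma$ by finitely many open
sets on which Theorem \ref{thm:main}(i) applies. On the rest of $\Gamma$, the
function $\nu_g$ is bounded away from zero, uniformly for $g$ near $f_\theta$.
\end{proof}

\begin{corollary}[Exact penalization]
Let $\bar u\in\SE(f)$ be regular, with a polyhedral chart. If $\bar u$ locally
minimizes a locally Lipschitz function $\vartheta$ over $\SE(f)$, then it
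locally minimizes $\vartheta+\lambda\nu_f^{\alpha(\bar u)}$ over $\Omega$ for
all large $\lambda$.
\end{corollary}

\begin{proof}
For $u\in\Omega$ near $\bar u$, let $u'$ be a nearest point of $\SE(f)$. Then
$u'$ is near $\bar u$, and
$\vartheta(\bar u)\le\vartheta(u')\le\vartheta(u)+c|u-u'|$. Now apply Theorem
\ref{thm:main}(ii).
\end{proof}

The exceptional set $\mathcal N$ does not depend on $\vartheta$, so a single
perturbation of the constraint serves for all objectives.

In the next two examples, passing from $f$ to $f_\theta$ merely translates $p$.
By Theorem \ref{thm:sard} all their solutions are regular, and the behaviour
they display occurs for every $\theta$.

\begin{example}
Let $m=n=1$, $C=\R_+$, $e=1$, $K=[0,1]$, and
$$
 f(p,x,z)=\phi_p(z)-\phi_p(x),\qquad\phi_p(z)=p_1z+p_2z^2+z^3 .
$$
At $x=0$, the values $p=(1,0)$, $(0,1)$ and $(0,0)$ give the exponents $1$,
$1/2$ and $1/3$, respectively.

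In the last case the cube root is needed even for $g=f$. For
$u_\tau=((5\tau^2,-4\tau),\tau)$ one has
$f(u_\tau,z)=(z-\tau)^3-\tau(z-\tau)^2$, so $\nu_f(u_\tau)=2\tau^3$. Every
solution with $0<x<1$ satisfies $p_2+3x\ge0$, whereas $p_2+3x=-\tau$ at
$u_\tau$. Hence $\dist(u_\tau,\SE(f))\ge c\tau$.
\end{example}

\begin{example}\label{ex:vector}
For $m\ge2$, polyhedral charts cannot be dispensed with in Theorem
\ref{thm:main}(i), even if $K$ is convex. Let $C=\R^2_+$, $n=3$, $P=\Theta$ and
$f(p,x,z)=A(z-x)+t(|z|^2-|x|^2)e$ for $p=(A,t)$. Take an even integer $q\ge4$,
and $a>0$ so small that $z_2^2-z_2^q$ is convex on $[-a,a]$. The set
$$
 K=\big\{z:\ |z_1|,|z_2|\le a,\quad
 z_2^2+\max\{0,|z_1|-z_2^q\}\le z_3\le1\big\}
$$
is compact, convex and semialgebraic. For small $\tau\ge0$, let
$u_\tau=((A_\tau,0),(0,\tau,\tau^2))$, where the two components of $A_\tau z$
are $2z_3-4\tau z_2\pm z_1$. On $K$, the components of $f(u_\tau,z)$ satisfy
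$$
 2(z_3-z_2^2)\pm z_1+2(z_2-\tau)^2\ge2(z_2-\tau)^2-z_2^q\ge-(2\tau)^q .
$$
For the last inequality, distinguish $|z_2|\le2\tau$ from $|z_2|>2\tau$. Thus
$u_0$ is a solution and $\nu_f(u_\tau)\le c\tau^q$.

Let $(p,x)$ be a solution near $u_0$. The slice $z_2=x_2$ of $K$ is a trough
with floor $|z_1|\le x_2^q$ and walls of slope $\pm1$. At $z=x$, the gradients
in $(z_1,z_3)$ of the two components of $f(p,x,\cdot)$ are close to $(\pm1,2)$.
Minimality of the first component forces $x_1=-x_2^q$, and minimality of the
second forces $x_1=x_2^q$. So $x_2=0$, and $\dist(u_\tau,\SE(f))\ge\tau$.

No error bound of order greater than $1/q$ holds at $u_0$. By contrast, on the
same set $K$ the order $1/3$ holds for almost every scalar problem.
\end{example}

\section{Conclusions}\label{Sect:4}

For smooth finite-dimensional strong vector equilibrium problems, an error
bound with a fixed exponent is the typical behaviour. With polyhedral charts
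the order $1/3$ holds for almost every problem, at every solution and in all
dimensions. Under (S), the best stable order takes only three values. The
linear estimate, which is the one produced by slope conditions, is stable only
at vertices where the first-order condition holds strictly.

Some questions are not settled here. Property (S) was used only when all
degenerate directions lie in $L$. In that case, for a cone without (S), the
proofs place the best stable order between $1/3$ and $1/2$. For $m\ge2$ and
charts that are not polyhedral, Theorem \ref{thm:sard} still gives a linear
bound in terms of $\mu_g$, but Example \ref{ex:vector} shows that the exponent
for $\nu_g$ depends on the geometry of $K$. Its value for semidefinite
constraint sets would be of interest. Finally, the arguments do not cover the
infinite-dimensional or nonsmooth problems treated in \cite{Uder22a}.

\end{document}
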